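# A short proof of sampling and phase retrieval for sections of vector bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A moving Parseval frame gives coordinates on every fiber of a vector bundle, even when no moving basis exists. For bundles over a compact manifold, Favazza et al. used these coordinates to approximate a section with small modulus of continuity from finitely many samples. They also stated a version for phaseless samples, assuming that the frame does phase retrieval on each fiber. We give short proofs of both results. The linear theorem reduces to one identity. The phaseless theorem follows from the same identity once the reconstruction is recognized as a scalar function applied to a positive operator. The printed phaseless formula lacks a normalizing factor and is false without it, so we prove it with this factor restored. Neither proof needs a bound on the size of the section or on the modulus of continuity of the frame.**

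***Index Terms*—Moving Parseval frames, sampling, phase retrieval, functional calculus.**

## I. Introduction

Let $H$ be a finite dimensional real or complex Hilbert space. Vectors $(f_i)_{i=1}^k$ in $H$ form a **Parseval frame** when $v=\sum_{i=1}^k\langle v,f_i\rangle f_i$ for every $v\in H$. Equivalently, the map which sends a vector to its frame coefficients is an isometry of $H$ into $\ell_2^k$ [10]. The same notion makes sense for a continuous family of Hilbert spaces. See [8] for its basic theory and [2], [3] for existence results.

Throughout, $M$ is a compact manifold with a metric $d$, and $\pi:E\to M$ is a vector bundle of rank $n\ge1$ with a continuous inner product on its fibers $E_x=\pi^{-1}(x)$. Sections are continuous.

**Definition 1.** *Sections $(f_i)_{i=1}^k$ form a **moving Parseval frame** if $(f_i(x))_{i=1}^k$ is a Parseval frame of $E_x$ for each $x\in M$.*

We fix such a frame. Its analysis operator $\Theta_x:E_x\to\ell_2^k$ at $x$ and the adjoint are

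$$\Theta_xv=(\langle v,f_i(x)\rangle)_{i=1}^k,\qquad \Theta_x^*c=\sum_{i=1}^kc_if_i(x).$$

The Parseval property says that

$$\Theta_x^*\Theta_x=I,\quad\text{and hence}\quad\|\Theta_x\|=\|\Theta_x^*\|=1. \tag{1}$$

As in [7, (3)], the distance between $v\in E_x$ and $u\in E_y$ is defined to be $\|\Theta_xv-\Theta_yu\|$.

Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony [7] give two approximation theorems in this setting. Their Theorem 2 concerns linear samples. It is proved with a frame perturbation lemma, which compares the frame at a point with the frame at a nearby sampling point. Their Theorem 3 concerns phaseless samples, and they indicate that a similar argument applies without writing it out. We know of no other proof of either result.

Our observation is that the frames never have to be compared. The distance between fibers is already the distance between coefficient sequences, and synthesis is a contraction. This gives the linear theorem in Section II. In Section III we correct the normalization in the phaseless theorem and deduce it from the same observation and a dimension count. The proofs use only (1) and the spectral theorem for matrices.

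## II. Sampling sections

We begin with the quantity which controls a section between sampling points, and the weights which combine the samples.

**Definition 2.** *The **modulus of uniform continuity** of a section $f$ is*

$$\omega_f(\delta)=\sup\{\|\Theta_xf(x)-\Theta_yf(y)\|:d(x,y)\le\delta\}.$$

**Definition 3.** *For $\delta>0$, a **$\delta$-sampling scheme** consists of points $(x_j)_{j=1}^N$ in $M$ and continuous functions $\Psi_j:M\to[0,1]$ such that $\sum_{j=1}^N\Psi_j=1$ and each $\Psi_j$ is supported in the open ball of radius $\delta$ about $x_j$.*

Such schemes exist for every $\delta>0$. By compactness, finitely many open balls of radius $\delta/2$ cover $M$. Take their centers as the points $x_j$, and divide the functions $\max\{\delta/2-d(\cdot,x_j),0\}$ by their sum.

Averaging samples in this way goes back at least to Shepard [12], and the proof below is the usual estimate for such averages, carried out in $\ell_2^k$.

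**Theorem 1.** *Let $(f_i)_{i=1}^k$ be a moving Parseval frame for a vector bundle over a compact manifold $M$. For every $\delta$-sampling scheme, every section $f$, and every $x\in M$,*

$$\Big\|f(x)-\sum_{j=1}^N\Psi_j(x)\sum_{i=1}^k\langle f(x_j),f_i(x_j)\rangle f_i(x)\Big\|\le\omega_f(\delta).$$

*Proof.* The inner sum is $\Theta_x^*\Theta_{x_j}f(x_j)$. By (1), the vector inside the norm equals

$$\Theta_x^*\sum_{j=1}^N\Psi_j(x)\big(\Theta_xf(x)-\Theta_{x_j}f(x_j)\big).$$

This is a contraction applied to a convex combination of vectors of norm at most $\omega_f(\delta)$. □

Theorem 2 of [7] obtains an error less than $\varepsilon$ from three hypotheses: $\omega_f(\delta)<\varepsilon/2$, $\sup_y\|f(y)\|\le1$, and a bound on the moduli $\omega_{f_i}$. Theorem 1 gives an error less than $\varepsilon/2$ from the first hypothesis alone.

## III. Phase retrieval for sampled sections

The frame **does phase retrieval** if, for each $x\in M$, the numbers $(|\langle v,f_i(x)\rangle|)_{i=1}^k$ determine every $v\in E_x$ up to a unimodular scalar. Equivalently, they determine the operator $vv^*:u\mapsto\langle u,v\rangle v$. The object to be recovered is therefore a continuous family $F$ of positive operators $F(x)$ on $E_x$, each of rank at most one. The main example is $F(x)=f(x)f(x)^*$ for a section $f$.

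We compare operators on different fibers in the same coordinates as vectors. Put

$$\widehat F(x)=\Theta_xF(x)\Theta_x^*,\qquad \omega_F(\delta)=\sup\{\|\widehat F(x)-\widehat F(y)\|:d(x,y)\le\delta\}.$$

An unmarked norm of an operator is the operator norm. The Hilbert–Schmidt norm is treated in Corollary 1.

We now recall the construction in [7]. Given a $\delta$-sampling scheme, phase retrieval in $E_{x_j}$ produces a vector $v_j$ with $F(x_j)=v_jv_j^*$. Set

$$F_j(x)=\sum_{1\le i,i'\le k}\langle v_j,f_i(x_j)\rangle\langle f_{i'}(x_j),v_j\rangle f_i(x)f_{i'}(x)^*,\qquad G(x)=\sum_{j=1}^N\Psi_j(x)F_j(x).$$

The double sum is the expansion of $ww^*$ for $w=\Theta_x^*\Theta_{x_j}v_j$. Thus

$$F_j(x)=\Theta_x^*\widehat F(x_j)\Theta_x. \tag{2}$$

In particular, $G(x)$ is positive and does not depend on the phases of the $v_j$. To return to rank one, let $P(x)$ be the orthogonal projection onto a line of eigenvectors for the largest eigenvalue of $G(x)$. In the notation of [7], $R_1G(x)=\|G(x)\|P(x)$.

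This line may not be unique when $G(x)$ is small, so a threshold is used. Given $\varepsilon>0$, fix a continuous nondecreasing function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(t)=0$ for $t\le\varepsilon/2$ and $\tau(t)=t$ for $t\ge\varepsilon$. The smooth function $\tau_{\varepsilon/2}$ of [7] is of this kind. Then

$$\mu:=\max_{t\ge0}|t-\tau(t)|\quad\text{satisfies}\quad\varepsilon/2\le\mu<\varepsilon. \tag{3}$$

Indeed, the continuous function $|t-\tau(t)|$ vanishes outside $(0,\varepsilon)$ and equals $\varepsilon/2$ at $t=\varepsilon/2$. It is less than $\varepsilon$ on $(0,\varepsilon)$ because $0\le\tau\le\varepsilon$ there.

The approximation printed in [7, Theorem 3] is $\tau(\|G\|)R_1G$. This counts the size of $G$ twice, and the statement is false in that form. For example, take the trivial line bundle over a circle with the frame $f_1=1$, and let $F=1/2$ and $\varepsilon=1/8$. Then $\omega_F=0$ and $G=1/2$ for every scheme, but $\tau(\|G\|)R_1G=1/4$. We therefore use the normalized formula

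$$\tau(\|G\|)P=\frac{\tau(\|G\|)}{\|G\|}R_1G,$$

understood as $0$ when $G=0$. One could instead repair the printed formula by replacing its threshold with a continuous cutoff $\chi$ which increases from $0$ to $1$ on $[\varepsilon/2,\varepsilon]$. That repair is the special case $\tau(t)=t\chi(t)$ of ours.

The ingredients of the proof have familiar precedents. Approximating in a linear space and then projecting is standard for manifold-valued data [9]. Rounding to a top eigenvector is used in PhaseLift [6], and Balan and Zou [1] construct a related Lipschitz retraction onto the positive operators of rank at most one. Our estimate of the second eigenvalue is the usual proof of a case of Weyl's inequality [4]. Controlling rank by cutting off the small spectrum of a nearby positive operator is an idea from the comparison theory of $C^*$-algebras [11], and it also appears in low rank estimation [5]. Here it applies because the reconstruction turns out to equal $\tau(G)$, the operator obtained by applying $\tau$ to each eigenvalue of $G$.

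**Theorem 2.** *Let $(f_i)_{i=1}^k$ be a moving Parseval frame which does phase retrieval for a vector bundle over a compact manifold $M$. Let $\varepsilon>0$, let $\tau$ and $\mu$ be as above, and put $\varepsilon'=\varepsilon-\mu>0$. Take any $\delta>0$, any $\delta$-sampling scheme, and any continuous family $F$ of positive operators of rank at most one with $\omega_F(\delta)<\varepsilon'$. Then for every $x\in M$, the operator $R_1G(x)$ is uniquely defined if $\|G(x)\|\ge\varepsilon/2$, and in all cases*

$$\big\|F(x)-\tau(\|G(x)\|)P(x)\big\|\le\omega_F(\delta)+\mu<\varepsilon.$$

*Proof.* Write $\eta=\omega_F(\delta)$, so that $\eta<\varepsilon/2$ by (3). By (1) and (2),

$$F(x)-G(x)=\Theta_x^*\Big(\sum_{j=1}^N\Psi_j(x)\big(\widehat F(x)-\widehat F(x_j)\big)\Big)\Theta_x.$$

Hence $\|F(x)-G(x)\|\le\eta$. We now omit $x$ from the notation.

Let $\|G\|=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $G$, with orthonormal eigenvectors $e_1,\dots,e_n$. If $n\ge2$, then $\operatorname{span}(e_1,e_2)$ contains a unit vector $u$ with $Fu=0$, since $F$ has rank at most one. Therefore

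$$\lambda_2\le\langle Gu,u\rangle=\langle(G-F)u,u\rangle\le\eta<\varepsilon/2. \tag{4}$$

So $\lambda_1$ is simple whenever $\lambda_1\ge\varepsilon/2$, which is the uniqueness claim. Also $\tau(\lambda_i)=0$ for all $i\ge2$, so $\tau(\|G\|)P=\tau(G)$. Finally,

$$\|F-\tau(G)\|\le\|F-G\|+\max_i|\lambda_i-\tau(\lambda_i)|\le\eta+\mu.\qquad\square$$

Since $\delta$-sampling schemes exist for every $\delta$, this contains the normalized form of [7, Theorem 3]. That theorem asks only for one suitable scheme at each scale, and it also assumes a bound on the size of $F$. The identity $\tau(\|G\|)P=\tau(G)$ shows as well that the reconstruction is continuous on $M$, because $G$ is continuous and $\tau$ is a uniform limit of polynomials on $[0,\max_x\|G(x)\|]$.

The statement in [7] leaves the norms in the modulus, the threshold, and the error unmarked. Each could be read as the Hilbert–Schmidt norm. Since $\|\cdot\|\le\|\cdot\|_{HS}$, the following corollary covers all of these readings.

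**Corollary 1.** *In Theorem 2, take instead $\varepsilon'=(\varepsilon-\mu)/(3\sqrt n)$, and let $g(x)$ be either $\|G(x)\|$ or $\|G(x)\|_{HS}$. Then for every $x\in M$, the operator $R_1G(x)$ is uniquely defined if $g(x)\ge\varepsilon/2$, and in all cases*

$$\|F(x)-\tau(g(x))P(x)\|_{HS}<\varepsilon.$$

*Proof.* Keep the notation of the last proof. If $g\ge\varepsilon/2$, then $\lambda_1\ge\varepsilon/(2\sqrt n)>\eta$, so $\lambda_1$ is simple by (4). The operators $F-G$ and $G-\lambda_1P$ have operator norm at most $\eta$, and hence Hilbert–Schmidt norm at most $\sqrt n\,\eta$. The reverse triangle inequality then gives $|\lambda_1-g|\le\sqrt n\,\eta$. Thus

$$\|F-\tau(g)P\|_{HS}\le\|F-G\|_{HS}+\|G-\lambda_1P\|_{HS}+|\lambda_1-g|+|g-\tau(g)|\le3\sqrt n\,\eta+\mu<\varepsilon.\qquad\square$$

We close by showing that the constants in Theorems 1 and 2 cannot be improved in general. Consider again the trivial line bundle over a circle with $f_1=1$, and take any $\delta$-sampling scheme. Choose a continuous $h:M\to[0,1]$ which vanishes at every $x_j$ and equals $1$ at some point $x$. For $f=h$, the error in Theorem 1 at $x$ is $1$, while $\omega_h(\delta)\le1$. So equality holds in Theorem 1.

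For Theorem 2, note that $\tau(t)-t\le\varepsilon/2$ for all $t$, while $t-\tau(t)=\varepsilon/2$ at $t=\varepsilon/2$. Hence $t_0-\tau(t_0)=\mu$ for some $t_0\ge0$. Let $F=t_0+(\varepsilon-\mu)h$. Then $G=t_0$ and $\omega_F(\delta)\le\varepsilon-\mu$, and the error at $x$ is exactly $\varepsilon$. Thus no value of $\varepsilon'$ larger than $\varepsilon-\mu$ works in Theorem 2 for this bundle, however the samples are chosen.

## References

[1] R. Balan and D. Zou, "On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem", arXiv:1506.02092 (2015).

[2] S. A. Ballas, F. Karabatman, T. Needham, and C. Shonkwiler, "The equal-norm Grassmannian: topology and applications to frame fields", arXiv:2610.38669 (2026).

[3] S. A. Ballas, T. Needham, and C. Shonkwiler, "On the existence of Parseval frames for vector bundles", arXiv:2312.13488 (2023).

[4] R. Bhatia, *Matrix Analysis*, Graduate Texts in Mathematics **169**, Springer (1997).

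[5] C. Butucea, M. Guta, and T. Kypraios, "Spectral thresholding quantum tomography for low rank states", arXiv:1504.08295 (2015).

[6] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming", Comm. Pure Appl. Math. **66** (2013), 1241–1274.

[7] K. Favazza, O. Frank, D. Freeman, D. Ghoreishi, B. King, and N. L. Randrianarivony, "Frames and phase retrieval for vector bundles", Sampling Theory and Applications (SampTA), 2025, doi:10.1109/SampTA64769.2025.11133513.

[8] D. Freeman, D. Poore, A. R. Wei, and M. Wyse, "Moving Parseval frames for vector bundles", Houston J. Math. **40**, no. 3 (2014), 817–832.

[9] P. Grohs, H. Hardering, O. Sander, and M. Sprecher, "Projection-based finite elements for nonlinear function spaces", arXiv:1803.06576 (2018).

[10] D. Han and D. Larson, "Frames, bases and group representations", Mem. Amer. Math. Soc. **147**, no. 697 (2000).

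[11] M. Rørdam, "On the structure of simple $C^*$-algebras tensored with a UHF-algebra, II", J. Funct. Anal. **107** (1992), 255–269.

[12] D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data", Proc. 23rd ACM National Conference (1968), 517–524.
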